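\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem*{mresult}{Main Result}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\supp}[1]{\widetilde{#1}}
\newcommand{\Lat}{\mathscr{L}}

\title{The Polymatroid Representation of a Greedily Optimizable\\ Local Poset Greedoid, One Basis at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Streit and Garg proved that a finite greedoid with the \emph{local poset property} has an \emph{aligned polymatroid representation}, provided the greedy algorithm solves every linear optimization over its basic words.
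We give a short proof of this theorem directly from the definitions.
First we write the representation as a linear combination of the basis rank and the greedoid rank.
Then we show that one run of the greedy algorithm moves each polymatroid inequality inside a single basis, where it follows by counting.
Finally, we give a greedoid on eight letters that satisfies both hypotheses and has no integral representation, so the theorem must allow non-integer values.
\end{abstract}

\section{Introduction}

A correct algorithm is evidence of structure.
The classical instance is the theorem of Rado and Edmonds \cite{Rad57,Edm71}: a downward closed family on which the greedy algorithm optimizes every linear function is a matroid, and so is governed by a submodular rank function.
\emph{Greedoids} \cite{KLS91} give up downward closure, and their rank functions need not be submodular.
Some of them, the \emph{polymatroid greedoids} of Korte and Lov\'asz \cite{KL85}, are still governed by a submodular function, called a \emph{representation}.
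These all have the \emph{local poset property}.

Streit and Garg \cite{SG24} showed that, among local poset greedoids, correctness of the greedy algorithm again forces submodular structure.
Their representation is real-valued and \emph{aligned}, meaning that its closed sets are compatible with the flats of the greedoid.
This is the principal theorem of their paper (Main Result~1 and Theorem~5.2 there), and we reprove it in full.

\begin{mresult}
Let $\Lambda$ be a local poset greedoid on a finite alphabet $\Sigma$, on which the greedy algorithm finds a minimum weight basic word for every weighting $w:\Sigma\to\mathbb{R}$.
Then $\Lambda$ has an aligned polymatroid representation.
One such representation is
\[
  \rho(X)=b(X)+\frac{b(X)-r(X)}{r(\Sigma)+1},
\]
where $r$ is the rank and $b$ is the basis rank of $\Lambda$.
\end{mresult}

Each hypothesis plays one role in the proof.
Correctness of the greedy algorithm shows that any two nested sets can be intersected with a common basis without changing their values under $b$ or $r$.
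We call this the \emph{Nesting Lemma}.
The local poset property shows that $\rho$ is submodular on the subsets of a basis.
Since $X\cap Y$ and $X\cup Y$ are nested, the two facts combine to make $\rho$ submodular everywhere.

\subsection{Organization}
Section~\ref{sec:related} compares our argument with earlier work, and Section~\ref{sec:prelim} collects the definitions.
The whole proof is in Section~\ref{sec:proof}: the two facts above are proved in Section~\ref{subsec:basis} and combined in Section~\ref{subsec:aligned}.
Appendix~\ref{app:integral}, on which nothing else depends, shows that the hypotheses do not guarantee an integral representation.

\section{Related Work}\label{sec:related}

The only earlier proof we know is that of \cite{SG24}.
There the representation is defined by a constrained minimization over the lattice of flats, and the work lies in following the optimal flat as its argument changes.
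This uses the Forking Lemma and its amplified form, the basis ranks of contraction minors, a sublattice of minimizers, and an induction that runs the greedy algorithm on a minor with specially designed weights.
Alignment is then obtained through a property called optimism.
We need none of these tools.
The function itself is due to Streit and Garg: our formula is a closed form of theirs (Remark~\ref{rem:same}), and their proof of monotonicity identifies both $b(X)$ and $r(X)$ in it along the way.
Our contribution is to start from the closed form and reduce its verification to a single basis.
Their two further results, on Galois connections and on strong polymatroid greedoids, are not treated here; the second is developed in \cite{SG26}.

Both of our lemmas have precedents.
Korte and Lov\'asz \cite{KL84} proved that the greedy algorithm solves all linear optimizations on a greedoid exactly when $b$ is a matroid rank function and every $r$-closed set is $b$-closed.
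An equivalent condition is \emph{strong exchange} \cite{KL84,Goe86}, and \cite{HMS93} treats more general set systems.
The proof in \cite{SG24} invokes the theorem of Korte and Lov\'asz.
The Nesting Lemma takes its place here, and we prove it directly using the observation, familiar from \cite{Edm71}, that one greedy solution is optimal for a whole chain of sets.
Our second lemma is the \emph{local supermodularity property} of the rank, which appears as Lemma~2 of Szeszl\'er \cite{Sze21}.
We include its short proof.

\section{Preliminaries}\label{sec:prelim}

The definitions follow \cite{SG24}.
Throughout, $\Sigma$ is a finite alphabet, $X+y$ means $X\cup\{y\}$, and $\prec$ is the covering relation of a poset.

\subsection{Polymatroids}
A \emph{polymatroid rank function} is a map $\rho:2^\Sigma\to\mathbb{R}$ that has $\rho(\varnothing)=0$, is monotone, and is \emph{submodular}:
\[
  \rho(X\cap Y)+\rho(X\cup Y)\le\rho(X)+\rho(Y)\qquad\text{for all }X,Y\subseteq\Sigma.
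\]
The \emph{span} of $X$ is $\sigma_\rho(X)\triangleq\{y\in\Sigma\mid\rho(X+y)=\rho(X)\}$.
Submodularity makes $\sigma_\rho$ a closure operator with $\rho(\sigma_\rho(X))=\rho(X)$.
Its closed sets, ordered by containment, form the lattice $\Lat(\rho)$.
Adding any new letter to a closed set raises its rank, so $\rho$ is strictly increasing on $\Lat(\rho)$.

\subsection{Greedoids}
The \emph{support} $\supp{\alpha}$ of a word $\alpha$ is its set of letters, and $|\alpha|$ is its length.
A word is \emph{simple} if it repeats no letter.

\begin{definition}[Greedoid]
A \emph{greedoid} is a nonempty set $\Lambda$ of simple words over $\Sigma$, called \emph{feasible}, that is closed under taking prefixes and satisfies the \emph{exchange} axiom: if $\alpha,\beta\in\Lambda$ and $|\alpha|<|\beta|$, then $\alpha x\in\Lambda$ for some $x\in\supp{\beta}$.
\end{definition}

A letter $x$ with $\alpha x\in\Lambda$ is a \emph{continuation} of $\alpha$.
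The longest feasible words are \emph{basic}, and we write $R$ for their length.
A \emph{feasible set} is the support of a feasible word, and a \emph{basis} is the support of a basic word.
The \emph{rank} and the \emph{basis rank} of $X\subseteq\Sigma$ are
\[
  r(X)\triangleq\max\{|A|\mid A\subseteq X\text{ is feasible}\},\qquad
  b(X)\triangleq\max\{|B\cap X|\mid B\text{ is a basis}\}.
\]
Repeated exchange gives the \emph{extension property}: a feasible word with support inside $X$ extends, by letters of $X$, to a feasible word of length $r(X)$.
In particular every feasible set lies in a basis, so
\begin{equation}\label{eq:bounds}
  0\le r(X)\le b(X)\le\min\{|X|,R\}.
\end{equation}
It also follows, by induction on length, that a simple word is feasible exactly when the supports of all its prefixes are feasible sets.

\begin{definition}[Local Poset Property]
A greedoid has the \emph{local poset property} if $A\cup A'$ and $A\cap A'$ are feasible whenever $A$ and $A'$ are feasible subsets of a common feasible set.
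\end{definition}

For $\alpha\in\Lambda$, let $\Lambda/\alpha\triangleq\{\gamma\mid\alpha\gamma\in\Lambda\}$.
The \emph{flat} $[\alpha]$ consists of all $\beta\in\Lambda$ with $\Lambda/\beta=\Lambda/\alpha$.
These words have equal length, since the longest words of $\Lambda/\alpha$ have length $R-|\alpha|$.
The flats form a poset $\Lat(\Lambda)$, in which the flats weakly above $[\alpha]$ are the $[\alpha\gamma]$ with $\gamma\in\Lambda/\alpha$.
If $\gamma$ begins with $x$, then $[\alpha]\sqsubset[\alpha x]\sqsubseteq[\alpha\gamma]$.
Hence every cover in $\Lat(\Lambda)$ has the form $[\alpha]\prec[\alpha x]$.

\subsection{Representations and Alignment}

\begin{definition}[Aligned Representation \cite{SG24}]
A polymatroid rank function $\rho$ is a \emph{representation} of $\Lambda$ if, for every word $x_1\ldots x_k$ over $\Sigma$,
\begin{equation}\label{eq:rep}
  x_1\ldots x_k\in\Lambda\iff\rho(\{x_1,\ldots,x_i\})=i\ \text{ for all }1\le i\le k.
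\end{equation}
It is \emph{aligned} if some order-preserving map $\varphi:\Lat(\Lambda)\to\Lat(\rho)$ satisfies:
\begin{enumerate}
  \item \emph{(Agreement)} $\rho(\varphi[\alpha])=\rho(\supp{\alpha})$ for every $\alpha\in\Lambda$;
  \item \emph{(Inclusion)} $\supp{\alpha}\subseteq\varphi[\alpha]$ for every $\alpha\in\Lambda$;
  \item \emph{(Cover-Preservation)} $\varphi(F)\prec\varphi(F')$ whenever $F\prec F'$.
\end{enumerate}
\end{definition}

\section{A Representation from the Greedy Algorithm}\label{sec:proof}

Given $w:\Sigma\to\mathbb{R}$, the greedy algorithm starts from the empty word and appends a continuation of least weight until none remains.
Call any basic word that can arise in this way \emph{$w$-greedy}.
We say that $\Lambda$ is \emph{greedily optimizable} if, for every $w$, every $w$-greedy word has minimum total weight among the basic words.

\begin{remark}
It is equivalent to assume correctness under just one rule for breaking ties.
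Indeed, let $x_1\ldots x_R$ be $w$-greedy and let $t>0$.
Add $it$ to the weight of each $x_i$, and $(R+1)t$ to the weight of every other letter.
The algorithm now meets no ties and outputs $x_1\ldots x_R$, which is therefore optimal for the new weights.
Letting $t\to0$ shows that it is optimal for $w$.
\end{remark}

For the rest of this section, put $\delta\triangleq1/(R+1)$ and
\[
  \rho(X)\triangleq b(X)+\delta\,\big(b(X)-r(X)\big).
\]
The Main Result is the following statement.

\begin{theorem}\label{thm:main}
If $\Lambda$ is a greedily optimizable local poset greedoid, then $\rho$ is an aligned polymatroid representation of $\Lambda$.
\end{theorem}

By Eq.~\ref{eq:bounds}, the second term of $\rho$ lies in $[0,1)$. Thus
\begin{equation}\label{eq:floor}
  \lfloor\rho(X)\rfloor=b(X),\qquad\text{and}\qquad\rho(X)\in\mathbb{Z}\iff b(X)=r(X).
\end{equation}

\begin{example}[Undirected Branching Greedoid]
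Let the feasible sets be the edge sets of the subtrees containing the root of a connected graph.
Then $b$ is the rank function of the graphic matroid, and $r(X)$ is the rank of the component of $X$ at the root.
So $\rho$ charges $1$ for each unit of rank attached to the root, and $1+\delta$ for each unit that is not.
\end{example}

\subsection{Reduction to a Single Basis}\label{subsec:basis}

We begin with the only step that uses the greedy algorithm.

\begin{lemma}[Nesting Lemma]\label{lem:nest}
Let $\Lambda$ be a greedily optimizable greedoid, and let $X\subseteq Y\subseteq\Sigma$.
There is a basis $B$ such that, for both $Z=X$ and $Z=Y$,
\[
  b(Z)=|B\cap Z|\qquad\text{and}\qquad\rho(Z)=\rho(B\cap Z).
\]
\end{lemma}
\begin{proof}
Build a basic word $\beta$ letter by letter, taking a continuation in $X$ if there is one, otherwise a continuation in $Y$ if there is one, and otherwise any continuation.
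Let $B=\supp{\beta}$, and fix $Z\in\{X,Y\}$.
Since $X\subseteq Y$, this rule takes a continuation in $Z$ whenever one exists.
So $\beta$ is greedy for the weighting that is $-1$ on $Z$ and $0$ elsewhere, and its optimality gives $b(Z)=|B\cap Z|=b(B\cap Z)$.

For the same reason, the longest prefix of $\beta$ with support inside $Z$ has no continuation in $Z$.
By the extension property, its length is $r(Z)$.
Its support lies in $B\cap Z$, so $r(Z)=r(B\cap Z)$.
Thus $Z$ and $B\cap Z$ have the same values under $b$ and $r$, and hence under $\rho$.
\end{proof}

Next is the only step that uses the local poset property (cf.\ \cite[Lemma~2]{Sze21}).

\begin{lemma}\label{lem:local}
Let $B$ be a basis of a local poset greedoid.
Then $\rho$ is submodular on the subsets of $B$.
\end{lemma}
\begin{proof}
For $X\subseteq B$ we have $\rho(X)=(1+\delta)|X|-\delta\,r(X)$, so it suffices to show that $r$ is supermodular there.
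Given $X,Y\subseteq B$, choose largest feasible sets $A\subseteq X$ and $A'\subseteq Y$.
Both $A\cap A'$ and $A\cup A'$ are feasible, so
\[
  r(X)+r(Y)=|A\cap A'|+|A\cup A'|\le r(X\cap Y)+r(X\cup Y).\qedhere
\]
\end{proof}

\subsection{The Aligned Representation}\label{subsec:aligned}

The two lemmas now give the polymatroid axioms.

\begin{proposition}\label{prop:poly}
Let $\Lambda$ be a greedily optimizable local poset greedoid.
Then $\rho$ is a polymatroid rank function, and for all $X\subseteq Y\subseteq\Sigma$,
\begin{equation}\label{eq:same}
  \rho(X)=\rho(Y)\iff b(X)=b(Y).
\end{equation}
\end{proposition}
\begin{proof}
Clearly $\rho(\varnothing)=0$.
Let $X\subseteq Y$, so that $b(X)\le b(Y)$.
If $b(X)<b(Y)$, then $\rho(X)<\rho(Y)$ by Eq.~\ref{eq:floor}.
If $b(X)=b(Y)$, then the basis $B$ of the Nesting Lemma has $B\cap X=B\cap Y$, and so $\rho(X)=\rho(Y)$.
This proves monotonicity and Eq.~\ref{eq:same}.

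Now let $X$ and $Y$ be arbitrary, and take $B$ from the Nesting Lemma for the pair $X\cap Y\subseteq X\cup Y$.
Then
\begin{align*}
  \rho(X\cap Y)+\rho(X\cup Y)&=\rho\big(B\cap(X\cap Y)\big)+\rho\big(B\cap(X\cup Y)\big)\\
  &\le\rho(B\cap X)+\rho(B\cap Y)&&\text{by Lemma~\ref{lem:local},}\\
  &\le\rho(X)+\rho(Y)&&\text{by monotonicity.}\qedhere
\end{align*}
\end{proof}

It remains to check that $\rho$ represents $\Lambda$ and is aligned.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider a word $x_1\ldots x_k$, and let $X_i=\{x_1,\ldots,x_i\}$.
By Eq.~\ref{eq:floor}, $\rho(X_i)=i$ exactly when $r(X_i)=b(X_i)=i$.
Since $r(X_i)\le b(X_i)\le|X_i|\le i$, this happens exactly when $X_i$ is a feasible set of size $i$.
That holds for all $i$ exactly when the word is feasible, which proves Eq.~\ref{eq:rep}.

For alignment, set $\varphi[\alpha]\triangleq\sigma_\rho(\supp{\alpha})$.
To see that this is well defined, note that
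\begin{align*}
  y\notin\sigma_\rho(\supp{\alpha})&\iff b(\supp{\alpha}+y)>|\alpha|&&\text{by Eq.~\ref{eq:same},}\\
  &\iff y\notin\supp{\alpha}\text{ and }\supp{\alpha}+y\text{ lies in a basis}\\
  &\iff y\text{ occurs in a word of }\Lambda/\alpha&&\text{by the extension property,}
\end{align*}
and the last condition depends only on $[\alpha]$.
The map $\varphi$ is order-preserving because $\sigma_\rho$ is monotone.
Agreement and inclusion hold because $\rho(\sigma_\rho(X))=\rho(X)$ and $X\subseteq\sigma_\rho(X)$ for every $X$.

Finally, take a cover $[\alpha]\prec[\alpha x]$.
The closed sets $\varphi[\alpha]\subseteq\varphi[\alpha x]$ have $\rho$-values $|\alpha|$ and $|\alpha|+1$, so they are distinct.
A closed set $C$ strictly between them would have $|\alpha|<\rho(C)<|\alpha|+1$.
Then $b(C)=|\alpha|=b(\varphi[\alpha])$ by Eq.~\ref{eq:floor}, so $\rho(C)=|\alpha|$ by Eq.~\ref{eq:same}, a contradiction.
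Hence $\varphi[\alpha]\prec\varphi[\alpha x]$.
\end{proof}

\begin{remark}\label{rem:same}
The representation of \cite{SG24} assigns to $X$ the minimum of
\[
  |\alpha|+(1+\delta)\max_{\gamma\in\Lambda/\alpha}|\supp{\gamma}\cap X|
\]
over feasible words $\alpha$ with $\supp{\alpha}\subseteq X$.
Each such $\alpha$ is a prefix of a greedy word for the weighting that is $-1$ on $X$ and $0$ elsewhere.
So in a greedily optimizable greedoid the inner maximum is $b(X)-|\alpha|$, and the expression equals $(1+\delta)b(X)-\delta|\alpha|$.
Its minimum is attained at $|\alpha|=r(X)$ and equals $\rho(X)$.
\end{remark}

\appendix

\section{A Greedily Optimizable Local Poset Greedoid with no Integral Representation}\label{app:integral}

The representations in \cite{KL85} are integer-valued, so it is natural to ask whether Theorem~\ref{thm:main} can be strengthened to produce one of these.
It cannot.
Local poset greedoids without integral representations are known \cite{KL88}; the point here is that the greedy algorithm is correct as well.
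Our example is modeled on a standard pair of incompatible single-element extensions of a rank three matroid, which place one new point on three lines and another on only two of them (see \cite[Section~7.2]{Oxl11}).

Let $\Sigma$ consist of the digits $1,\ldots,6$ and two letters $x,y$, and write sets without braces or commas.
Every set of three digits \emph{unlocks} both $x$ and $y$.
In addition, the pairs $12$, $34$ and $56$ unlock $x$, and the pairs $12$ and $34$ unlock $y$.
Declare $S\cup T$ feasible when $S$ is a set of at most three digits, $T\subseteq\{x,y\}$, and $S$ unlocks every letter of $T$.
Let $\Lambda$ be the set of simple words whose prefixes all have feasible supports.
Listing $S$ before $T$ shows that each feasible set supports a word of $\Lambda$.

\begin{claim}
$\Lambda$ is a greedily optimizable local poset greedoid.
\end{claim}
\begin{proof}
For exchange, take feasible sets with $|S\cup T|<|S'\cup T'|$.
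If $|S|<3$ and $S'\not\subseteq S$, we may add any digit of $S'\setminus S$ to $S\cup T$.
Otherwise $|S'|\le|S|$, and $S$ unlocks whatever $S'$ does.
Then $T'\setminus T$ is nonempty, and we may add any of its letters.

The bases are the sets $S\cup\{x,y\}$ with $|S|=3$.
Such an $S$ contains at most one of the three pairs.
So for each $z\in\{x,y\}$, the subsets of $S$ that unlock $z$ are those containing one fixed set $P_z$, which is either a pair or $S$ itself.
A subset $A$ of the basis is therefore feasible exactly when $P_z\subseteq A$ for each $z\in A\cap\{x,y\}$.
This condition is preserved by unions and intersections, which gives the local poset property.

Until three digits are chosen, every unused digit is a continuation.
So the greedy algorithm returns $x$, $y$ and three lightest digits, which is optimal.
\end{proof}

\begin{proposition}
There is a greedily optimizable local poset greedoid on eight letters with no integral representation.
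\end{proposition}
\begin{proof}
Suppose $f$ is an integral representation of $\Lambda$, so that $f(A)=|A|$ for every feasible set $A$.
By submodularity and monotonicity,
\[
  f(xy)\le f(12xy)+f(34xy)-f(1234xy)\le4+4-f(123xy)=3.
\]
Also $f(x)\ge f(12x)-f(12)=1$, and $f(x)\ne1$ because the word $x$ is not feasible.
Integrality therefore gives $f(x)\ge2$.
Applying submodularity twice more,
\[
  1\ge f(xy)-f(x)\ge f(56xy)-f(56x)\ge f(156xy)-f(156x)=1.
\]
Hence $f(56xy)=4$, and the word $56xy$ is feasible by Eq.~\ref{eq:rep}.
But $56$ does not unlock $y$, a contradiction.
\end{proof}

\end{document}
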